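# The Pinsker–Prelov problem for quantum systems of large dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau$ be the trace distance between a state of $AB$ and the product of its marginals, and let $d=\dim A$. We prove that $I(A:B)\le \frac{d^2\log d^2}{d^2-1}\,\tau$ whenever $\tau\ge C/d^2$, where $C$ is an absolute constant. In this range equality holds exactly for erasure states, and the order $d^{-2}$ of the threshold is optimal. Analogous results, with a threshold constant depending on $n$, hold for the mutual information of $n$ quantum systems of equal dimension, or $n\ge2$ classical ones, together with side information. In every dimension and for arbitrarily small $\tau$, we also determine the maximal mutual information up to an additive $O_n(\tau)$.

## 1. Introduction

Consider systems $A_1,\dots,A_n$ of dimension $d\ge2$, put $A=A_1\cdots A_n$, and let $B$ have arbitrary finite dimension. For a state $\rho$ of $AB$ with marginals $\rho_1,\dots,\rho_n,\rho_B$, write
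$$\pi=\rho_1\otimes\cdots\otimes\rho_n,\qquad \sigma=\pi\otimes\rho_B .$$
The mutual information and the variation of $\rho$ are
$$I=I(\rho)=D(\rho\|\sigma)=S(\sigma)-S(\rho),\qquad \tau=\tau(\rho)=\tfrac12\|\rho-\sigma\|_1 .$$
Here $S(X)=-\operatorname{tr}X\log X$ and $D(X\|Y)=\operatorname{tr}X(\log X-\log Y)$, with natural logarithms. We treat two settings together.

- **(Q)** All operators on $AB$ are admissible, and $K=d^{2n}$.
- **(C)** The $A_i$ are classical: admissible operators are block diagonal in a fixed product basis of $A$. Here $K=d^n$, and $B$ may still be quantum.

How large can $I$ be when $\tau$ is given? For classical variables this question was studied by Pinsker [Pin05] and Prelov [Pre07, Pre09], who obtained upper and lower bounds, asymptotics, and exact values in special cases. One such case [Pre10] led to the inequality for the binary entropy function $h$ that is the subject of the note of Huang and Xue [HX23]. Hall [Hal13] studied the opposite problem, of minimizing $I$, for bits and qubits.

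The best upper bound known to us in terms of $K$ and $\tau$ comes from the sharp continuity bound for conditional entropy, which refines [AF04, Win16, AS20].

**Theorem 1.1** ([BLT25, ABD+25]; see also [BCK+26, Proposition 2.1]). *If $\tau\le1-1/K$, then*
$$I\le\tau\log(K-1)+h(\tau).\tag{1.1}$$

This bound does not use the fact that $\rho$ and $\sigma$ agree on each $A_i$. Our main result finds the optimal bound under that constraint.

Let $u=1_A/d^n$. The largest possible value of $I$ is $\log K$, and it requires maximally mixed marginals on all the $A_i$. It is attained by a maximally entangled state in (Q), and by $n+1$ copies of one uniform variable in (C). An *erasure state* is a state
$$\rho=q\,\theta+(1-q)\,u\otimes\beta,\qquad I(\theta)=\log K,\quad \theta_B\beta=0,$$
where $0\le q\le1$, $\theta$ is an admissible state, and $\beta$ is a state of $B$. It has $I=q\log K$ and $\tau=q(1-1/K)$; see Remark 2.2.

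**Theorem 1.2.** *For each $n$ there is a constant $C_n$ with the following property. In setting (Q) with $n\ge1$, and in setting (C) with $n\ge2$, every state with $\tau\ge C_n/K$ satisfies*
$$I\le\frac{K\log K}{K-1}\,\tau .\tag{1.2}$$
*Such a state gives equality if and only if it is an erasure state.*

For fixed $\tau$ and $d\to\infty$, this removes the whole term $h(\tau)$ from (1.1). We do not compute $C_n$, so Theorem 1.2 is a statement about large $d$.

When all the $\rho_i$ are maximally mixed, one has $\rho\le K\sigma$, and (1.2) is a known reverse Pinsker inequality [Ver14, HT24, LBR25]. For general marginals the ratio of $\rho$ to $\sigma$ is unbounded, and (1.2) is false for small $\tau$. The next bound has no restriction on the dimension or the distance.

**Theorem 1.3.** *In both settings, for all $n\ge1$, $d\ge2$ and $\tau>0$,*
$$I\le\tau+\tau\log\frac{(1+\lambda)^{n+1}-1}{\tau},\qquad\lambda=(K\tau)^{1/(n+1)} .$$
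*In particular, $I(A:B)\le\tau+\tau\log\big(d^2+2d/\sqrt\tau\big)$ for every bipartite state with $\dim A=d$.*

Let $\Phi(x)$ be the supremum of $I$ over all $B$ and all admissible states with $\tau\le x$.

**Corollary 1.4.** *Let $0<x\le1-1/K$.*

1. *In both settings,*
$$-2x\le\Phi(x)-x\log K-\frac n{n+1}\,x\log_+\frac1{Kx}\le(n+2)x .$$
2. *In the settings of Theorem 1.2, $\Phi(x)=\frac{K\log K}{K-1}x$ for $x\ge C_n'/K$, where $C_n'$ depends only on $n$.*
3. *In both settings, $\Phi(x)>\frac{K\log K}{K-1}x$ for $x<1/(16K)$.*

In (C) all the lower bounds use a classical $B$. So the corollary also holds for $n+1$ ordinary random variables.

Section 2 collects the tools. Section 3 proves Theorem 1.2 for nearly uniform marginals, and Section 4 reduces the general case to that one. Section 5 proves the remaining statements.

## 2. Operator tools

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. The projection onto the strictly positive part of $X-Y$ is $\{X>Y\}$, and $P^\perp=1-P$. Assume $\tau>0$. As in [AF04, Win16], we use the Jordan decomposition
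$$\rho-\sigma=\mu-\nu,\qquad\mu\nu=0,\qquad\omega:=\sigma+\mu=\rho+\nu .$$
The positive operators $\mu$ and $\nu$ have trace $\tau$. They also have *the same marginal on each of $A_1,\dots,A_n,B$*.

For admissible $X\ge0$ on $AB$ and admissible $v>0$ on $A$,
$$X\le k(v)\,v\otimes X_B,\qquad k(v)=\begin{cases}\operatorname{tr}v^{-1}&\text{in (Q)},\\ v^{-1}&\text{in (C)}.\end{cases}\tag{2.1}$$
This is clear in (C). In (Q) it suffices to take $X=|x\rangle\langle x|$. Expanding vectors in an eigenbasis of $v$, the claim follows from
$$|\langle y,x\rangle|^2\le\Big(\sum_jv_j^{-1}\Big)\sum_jv_j|\langle y_j,x_j\rangle|^2.$$
In particular, $X\le K\,u\otimes X_B$ in both settings.

For $X\ge0$ and $Y>0$, the function $t\mapsto\operatorname{tr}(X-tY)_+$ is convex, affine for $t\le0$, and zero for large $t$. So there is a compactly supported measure $m=m_{X,Y}$ on $[0,\infty)$ with
$$\operatorname{tr}(X-tY)_+=\int(z-t)_+\,dm(z).$$
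It has mass $\operatorname{tr}Y$ and first moment $\operatorname{tr}X$. Taking right derivatives gives
$$\operatorname{tr}Y\{X>tY\}=\int_{z>t}dm,\qquad\operatorname{tr}X\{X>tY\}=\int_{z>t}z\,dm .\tag{2.2}$$
This point of view is developed in [HT24, LHC25]. Frenkel's formula [Fre23] states that
$$D(X\|Y)=\int z\log z\,dm_{X,Y}(z).\tag{2.3}$$
The operator layer cake theorem of Cheng and Liu [CL25, Theorem B.1], integrated along the segment from $Y$ to $Y+X$, states that
$$\log(Y+X)-\log Y=\int_0^\infty\{X>tY\}\frac{dt}{1+t}.\tag{2.4}$$

Define the overlap
$$\operatorname{ov}(X,Y)=\operatorname{tr}X-\operatorname{tr}(X-Y)_+=\min_T\operatorname{tr}(XT^\perp+YT),$$
where $T$ ranges over projections. It increases in each argument, and $\operatorname{ov}(X,tY)=\int\min(z,t)\,dm$. Put
$$\psi(z)=(1+z)\log(1+z)-z\log z=\int_0^\infty\frac{\min(z,t)}{t(1+t)}\,dt$$
and $J(X,Y)=S(X)+S(Y)-S(X+Y)$. By (2.3),
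$$J(X,Y)=D(X+Y\|Y)-D(X\|Y)=\int_0^\infty\frac{\operatorname{ov}(X,tY)}{t(1+t)}\,dt .\tag{2.5}$$

For commuting states one has $\nu\le\sigma$ and $\mu\le\rho$. Both inequalities fail in general, and the following lemma replaces them.

**Lemma 2.1.** *Let $X,Y,\mu,\nu\ge0$ be any operators with $X+\nu=Y+\mu$ and $\mu\nu=0$. For projections $E,F$, put*
$$\varepsilon^2=\operatorname{tr}(\nu E^\perp+XE+\mu F^\perp+YF).$$
*Then, with an absolute constant $C$,*
$$\|\nu^{1/2}-Y^{1/2}E\|_2+\|\mu^{1/2}-X^{1/2}F\|_2+\|\mu^{1/2}E\|_2\le C\varepsilon .$$

*Proof.* Write $\approx$ for equality up to $O(\varepsilon)$ in $\|\cdot\|_2$. Let $\omega=X+\nu$ and $Z=\omega^{1/2}-\nu^{1/2}\ge0$, so that $X=Z^2+Z\nu^{1/2}+\nu^{1/2}Z$. Since $\operatorname{tr}EZE\nu^{1/2}\ge0$,
$$\varepsilon^2\ge\operatorname{tr}EX\ge\|EZ\|_2^2-2|\operatorname{tr}EZE^\perp\nu^{1/2}|\ge\|EZ\|_2^2-2\varepsilon\|EZ\|_2 .$$
Thus $ZE\approx0$ and $\omega^{1/2}E\approx\nu^{1/2}$. The same argument gives $\omega^{1/2}F\approx\mu^{1/2}$ and $\omega^{1/2}F^\perp\approx Y^{1/2}$. Consequently
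$$\nu^{1/2}\approx Y^{1/2}E+\mu^{1/2}E,\qquad\mu^{1/2}E\approx F\omega^{1/2}E\approx F\nu^{1/2}.$$
Because $\mu^{1/2}\nu^{1/2}=0$, the inner product of $\mu^{1/2}E$ and $F\nu^{1/2}$ satisfies
$$|\operatorname{tr}E\mu^{1/2}F\nu^{1/2}|=|\operatorname{tr}\mu^{1/2}F^\perp\nu^{1/2}E^\perp|\le\varepsilon^2 .$$
Hence $\mu^{1/2}E\approx0$ and $\nu^{1/2}\approx Y^{1/2}E$. The remaining estimate follows by symmetry. ∎

**Remark 2.2.** If $I(\theta)=\log K$, the probability measure $m_{\theta,u\otimes\theta_B}$ lives on $[0,K]$, has mean $1$, and satisfies $\int z\log z\,dm=\log K$. It is therefore supported on $\{0,K\}$, so $\tau(\theta)=1-1/K$. This gives the stated values of $I$ and $\tau$ for erasure states.

## 3. Proof of Theorem 1.2 in the nearly uniform case

Put $\kappa(z)=z\log z/(z-1)$. In the settings of Theorem 1.2 we have $d\le\sqrt K$.

**Proposition 3.1.** *There are an absolute constant $t_0>0$ and a constant $K_0(n)$ with the following property. Suppose that $K\ge\max(K_0(n),d^2)$, $\tau>0$, $\pi>0$ and $\|\log(d^n\pi)\|\le t_0$. If $I\ge\kappa(K)\tau$, then $I=\kappa(K)\tau$ and $\rho$ is an erasure state.*

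*Proof.* Restrict $B$ to the support of $\rho_B$. In this proof $C$ denotes absolute constants. We shall choose a large number $L$, then $t_0$ small, and then $K_0(n)$ large. Set
$$\xi=\log(d^n\pi)=\sum_{i=1}^n\xi_i,\qquad\xi_i=\log(d\rho_i),\qquad V=\operatorname{tr}u\xi^2 .$$
Then $\operatorname{tr}\mu\xi=\operatorname{tr}\nu\xi$. We shall bound this number from above and from below, and conclude that $V=0$.

**Step 1: the upper bound.** Under $u$, the $\xi_i$ are independent. The spectrum of $\xi_i$ meets both $(-\infty,0]$ and $[0,\infty)$, so its variance is at least $\|\xi_i\|^2/(2d)$. Using also $\operatorname{tr}ue^\xi=1$, we get
$$\|\xi\|^2\le2n\sqrt K\,V,\qquad\operatorname{tr}\pi\xi^2\le2V,\qquad\operatorname{tr}\pi\xi=\operatorname{tr}u(\xi e^\xi-e^\xi+1)\ge0.45V .\tag{3.1}$$

For $x\ge0$, the derivative of $\kappa(e^x)=x+x/(e^x-1)$ lies in $[1/2,1]$. Its second derivative is $O(xe^{-x})$ at infinity. By (3.1), for large $K$ there is thus $\alpha\in[1/2,1]$ with
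$$\kappa(Ke^{-\xi})\le\kappa(K)-\alpha\xi+V/10 .\tag{3.2}$$

Let $\sigma_r=(1-r)\sigma+r\rho$. By (2.1),
$$(1-r)\sigma\le\sigma_r\le(1-r+rKe^{-\xi})\sigma.$$
Operator monotonicity of the logarithm gives
$$I=\int_0^1\operatorname{tr}(\mu-\nu)(\log\sigma_r-\log\sigma)\,dr\le\operatorname{tr}\mu\,\kappa(Ke^{-\xi}).$$
Since $I\ge\kappa(K)\tau$, it follows from (3.2) that
$$\operatorname{tr}\mu\xi\le V\tau/5 .\tag{3.3}$$

**Step 2: a small deficit.** Let $k=k(\pi)$ be as in (2.1). In (Q) it is a scalar, and $K\le k=K\operatorname{tr}ue^{-\xi}\le K(1+2V)$. In (C) it equals $Ke^{-\xi}$. In both settings $k$ commutes with all admissible operators, $K/2\le k\le2K$, and $\rho\le k\sigma$. Put
$$\Delta=\operatorname{tr}\mu\,\kappa(k)-I,\qquad U=V\tau+|\operatorname{tr}\mu\xi| .$$
The bound on $k$ in (Q), and (3.2) in (C), give
$$\Delta\le2U\le4t_0\tau .\tag{3.4}$$

Form the measure $m_{\rho,\sigma}$ in each eigenspace of $k$. Together these give a measure $m$ on pairs $(z,k)$ with $0\le z\le k$. By (2.3),
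$$\Delta=\int_{z<1}z\log\frac1z\,dm+\int_{z>1}(z-1)\big(\kappa(k)-\kappa(z)\big)\,dm\ge0 .\tag{3.5}$$

Let $P=\{\rho>K\sigma/L\}$ and $E=\{\rho>\sigma/2\}^\perp$, where $4\le L\le K/2$. For $1\le z\le k$ we have $\kappa(k)-\kappa(z)\ge\frac12\log(k/z)$. So (2.2) and (3.5) give
$$\begin{aligned}
\operatorname{tr}(\mu P^\perp+\nu P)&=\int_{1<z\le K/L}(z-1)\,dm\le\frac{4\Delta}{\log L},\\
\operatorname{tr}(k\sigma-\rho)P&=\int_{z>K/L}(k-z)\,dm\le8L\Delta,\\
\operatorname{tr}(\rho E+\nu E^\perp)&\le\int_{z<1}\min(z,1-z)\,dm\le2\Delta .
\end{aligned}\tag{3.6}$$

We use a complement of $\rho$ of the kind appearing in [BCK+26]:
$$R=\frac{k\sigma-\rho}{k-1},\qquad\mu'=\frac{k\mu}{k-1},\qquad\nu'=\frac{k\nu}{k-1}.$$
Then $0\le R\le2\sigma$ and $\rho+\nu'=R+\mu'$. When $K$ is large in terms of $L$, (3.6) implies
$$\operatorname{tr}(\mu'P^\perp+\nu'P+RP)\le C\Delta/\log L .\tag{3.7}$$
Apply Lemma 2.1 to $\rho,R,\mu',\nu'$ with $F=P$. Taking an adjoint for the last term, we obtain
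$$\|\nu'^{1/2}-R^{1/2}E\|_2+\|\mu'^{1/2}-\rho^{1/2}P\|_2+\|\mu'^{1/2}-P\rho^{1/2}\|_2\le C\sqrt\Delta .\tag{3.8}$$

**Step 3: a projection on $B$ that imitates $P$.** Define
$$T_0=1_A\otimes\operatorname{tr}_A(k\pi P),\qquad T=\{T_0>1/2\},\qquad N=T_0-P .$$
By (2.1), $\operatorname{tr}XP\le\operatorname{tr}XT_0$ for all admissible $X\ge0$. Hence $N\ge0$. Moreover,
$$\operatorname{tr}\rho N=\operatorname{tr}(k\sigma-\rho)P\le8L\Delta.$$

Let $\bar N=\min(N,1)$. We claim that if $Px=\iota x$ with $\iota\in\{0,1\}$, then
$$\|(T-\iota)x\|\le5\|\bar N^{1/2}x\| .\tag{3.9}$$
To see this, write $x=x_0+x_1$ with $x_1=\{N>1\}x$. Both $\|x_1\|$ and $\|Nx_0\|$ are at most $\|\bar N^{1/2}x\|$, and
$$(T_0-\iota)x_0=Nx_0-(P-\iota)x_1 .$$
Since $|T-\iota|\le2|T_0-\iota|$ as functions of $T_0$, (3.9) follows.

By (3.8), $\|P\rho^{1/2}-\rho^{1/2}P\|_2\le C\sqrt\Delta$. So $\bar N^{1/2}P\rho^{1/2}$ and $\bar N^{1/2}P^\perp\rho^{1/2}$ have Hilbert–Schmidt norm at most $C\sqrt{L\Delta}$. Applying (3.9) to the columns of $P\rho^{1/2}$ and $P^\perp\rho^{1/2}$ gives
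$$\|T^\perp P\rho^{1/2}\|_2^2+\|TP^\perp\rho^{1/2}\|_2^2\le CL\Delta .\tag{3.10}$$
Now use $T-P=TP^\perp-T^\perp P$, together with (3.8) and $\mu_B=\nu_B$. This yields
$$\|T\rho^{1/2}-\mu'^{1/2}\|_2^2\le CL\Delta,\qquad\operatorname{tr}\nu T^\perp=\operatorname{tr}\mu T^\perp\le CL\Delta .\tag{3.11}$$
By (3.4), it follows that $0.9\tau\le\operatorname{tr}\rho T\le2\tau$ once $Lt_0$ is small.

**Step 4: the lower bound.** Let $H=\xi T$. As $\xi$ acts on $A$ and $T$ acts on $B$, (3.1) and (3.8) give
$$\operatorname{tr}\sigma H\ge0.4V\tau,\qquad\|HR^{1/2}\|_2^2+\|H\nu'^{1/2}\|_2^2\le CU .\tag{3.12}$$
Put $\zeta=\rho-\mu'=R-\nu'$, and write
$$\zeta=P^\perp\zeta P^\perp+P\zeta+\zeta P-P\zeta P .$$
In the first term use $\zeta=\rho-\mu'$ and $|H|\le t_0T$, with (3.7) and (3.10). In the other terms use $\zeta=R-\nu'$, with (3.7), (3.12) and the Cauchy–Schwarz inequality. The result is
$$|\operatorname{tr}\zeta H|\le Ct_0L\Delta+C\sqrt{U\Delta/\log L}.$$

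On the other hand, $\sigma-\zeta=\nu+\mu/(k-1)$, and $\|(k-1)^{-1}-(K-1)^{-1}\|\le C\|\xi\|/K$. Together with (3.11), this gives
$$\Big|\operatorname{tr}(\sigma-\zeta)H-\frac K{K-1}\operatorname{tr}\mu\xi\Big|\le Ct_0L\Delta+C\tau\|\xi\|^2/K .$$
Combining these estimates with (3.1) and (3.4), we find
$$\frac K{K-1}\operatorname{tr}\mu\xi\ge0.4V\tau-C\Big(\frac1{\sqrt{\log L}}+t_0L+\frac n{\sqrt K}\Big)U .$$
Choose $L$, $t_0$ and $K_0(n)\ge11$ so that the error term is at most $0.1U$. Then $\operatorname{tr}\mu\xi\ge V\tau/4$. By (3.3), $V=0$.

Thus $\pi=u$, $k=K$ and $U=0$. By (3.4) and (3.5), $\Delta=0$, that is, $I=\kappa(K)\tau$.

Finally, (3.11) now shows that $T$ commutes with $\rho$, that $T\rho=\mu'$, and that $T^\perp\rho=T^\perp\sigma$. Put $q=\operatorname{tr}\mu'=K\tau/(K-1)$ and $\theta=\mu'/q$. The marginals of $\theta$ on the $A_i$ are maximally mixed, and $I(\theta)=I/q=\log K$. So $\rho$ is an erasure state. ∎

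## 4. Proof of Theorem 1.2 in the general case

Fix $b>1$ with $b^6\le2$ and $6n\log b\le t_0$. Since $\kappa(K)>\log K$, Theorem 1.2 follows from Proposition 3.1 and the next statement.

**Proposition 4.1.** *Suppose that $K\ge d^2$, that $K\tau$ is sufficiently large in terms of $n$, and that $I>\tau\log K$. Then $b^{-6}\le d\rho_i\le b^6$ for $i=1,\dots,n$.*

*Proof.* By continuity we may assume $\rho>0$. In this proof $c,C>0$ denote constants depending only on $n$. The idea is to bound $I$ by a classical expression in $n+1$ independent random variables.

**Step 1: a convex penalty.** Since $\operatorname{tr}(\mu-\nu)\log\sigma=0$, we have the identity
$$I=D(\mu\|\sigma)+J(\mu,\sigma)-D(\nu\|\sigma)-J(\nu,\rho).\tag{4.1}$$
Let $m=m_{\nu,\sigma}$ and $\varepsilon^2=\operatorname{ov}(\mu,\sigma)+\operatorname{ov}(\nu,\rho)$. Apply Lemma 2.1 with $X=\rho$, $Y=\sigma$, $E=\{\nu>\rho\}$ and $F=\{\mu>\sigma\}$. The operator $\tilde\nu=\sigma^{1/2}E\sigma^{1/2}\le\sigma$ then satisfies
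$$\operatorname{tr}\tilde\nu\ge\operatorname{tr}(\nu-\mu)E\ge\tau-C\varepsilon^2,\qquad\big|\sqrt{\operatorname{tr}\nu T}-\sqrt{\operatorname{tr}\tilde\nu T}\big|\le C\varepsilon$$
for every projection $T$. Hence
$$\operatorname{tr}\nu T\le b\operatorname{tr}\sigma T+C\varepsilon^2,\qquad b\operatorname{tr}\nu T^\perp+\operatorname{tr}\sigma T\ge\tau-C\varepsilon^2 .$$
Optimizing each inequality over $T$ gives
$$\int\big[(z-b)_++z-\min(bz,1)\big]\,dm\le C\varepsilon^2 .\tag{4.2}$$

For $0<t\le1/2$ and $r=t/(1-t)$, we have
$$\operatorname{ov}(\nu,t\sigma)\le\operatorname{ov}(\nu,t\omega)=t\tau+(1-t)\operatorname{ov}(\nu,r\rho),\qquad\frac{dr}{r(1+r)}=\frac{dt}t .$$
So (2.5) gives, for any $0<\eta\le1/2$,
$$J(\nu,\rho)\ge\int_0^\eta\operatorname{ov}(\nu,t\sigma)\frac{dt}t-\eta\tau+\operatorname{ov}(\nu,\rho)\log2 ,$$
where the last term comes from $r\ge1$. It also gives
$$J(\mu,2\sigma)-J(\mu,\sigma)=\int_0^\infty\frac{\operatorname{ov}(\mu,t\sigma)\,dt}{(1+t)(2+t)}\ge\operatorname{ov}(\mu,\sigma)\log\tfrac32 .$$
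Fix $\eta$ so small that $\eta C\le\log\frac32$, with $C$ as in (4.2). Substituting in (4.1), we obtain
$$I\le D(2\sigma+\mu\|2\sigma)+\tau\log2-\int\varphi\,dm,\tag{4.3}$$
where
$$\varphi(z)=z\log z+\int_0^\eta\min(z,t)\frac{dt}t-\eta\min(bz,1)+\eta(z-b)_+ .$$

The first two terms together have second derivative $z^{-1}1_{z>\eta}$. So $\varphi$ is convex, and $\varphi(0)=0$. Write $\varphi(z)=z(\log z+\Gamma(z))$. Then
$$\Gamma(z)=\begin{cases}\log(\eta/z)+1-b\eta,&z\le\eta,\\ \eta(1/z-b)_++\eta(1-b/z)_+,&z\ge\eta .\end{cases}$$
In particular,
$$\Gamma(z)\ge\log_+(\eta/z)\ \text{ for all }z>0,\qquad\Gamma(z)\ge c\ \text{ for }z\notin[b^{-2},b^2].\tag{4.4}$$

**Step 2: independent variables.** Let $|j\rangle$, $j=(j_1,\dots,j_n)$, be a product eigenbasis of $\pi$, with eigenvalues $\pi_j$. Put $m_B=m_{\mu_B,\rho_B}$. Under a probability $\mathbb P$, let $j$ be uniform, and let $s>0$ be independent of $j$ with law $s\,dm_B(s)/\tau$.

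For $i\ge1$, let $f_i$ be the $j_i$-th eigenvalue of $d\rho_i$. Set
$$f_0=\tau/s,\qquad f=f_1\cdots f_n=d^n\pi_j,\qquad y=f/s=f_0f_1\cdots f_n/\tau .$$
The variables $f_0,\dots,f_n$ are independent, and $\mathbb Ef_i\le1$. Define
$$\mathcal B=\{y\notin[b^{-3},b^3]\},\qquad p=\mathbb P(\mathcal B).$$
By Fubini's theorem, for each $i$ there is $l_i>0$ with $\mathbb P(f_i\notin[l_i/b^6,l_i])\le p$. If $p<1/d$, then for $i\ge1$ all the values of $f_i$ lie in this interval. As their mean is $1$, the proposition follows.

We therefore assume $p\ge1/d\ge K^{-1/2}$ and seek a contradiction. We may arrange that
$$l_i\le4,\qquad\tau/2\le l_0l_1\cdots l_n\le C\tau,\qquad\mathbb P(f_i\notin[l_i/2,l_i])\le Cp .\tag{4.5}$$
Indeed, suppose that $p\le1/(2n+4)$. The first bound follows from $\mathbb Ef_i\le1$. The second holds because, with positive probability, $y\in[1/2,2]$ and $f_i\in[l_i/2,l_i]$ for all $i$. If instead $p>1/(2n+4)$, redefine $l_i=\tau^{1/(n+1)}$.

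For a small $\delta\in(0,1)$, to be fixed in Step 5, put
$$a_i=1_{f_i>l_i}\log\big(1+\delta(1+f_i)\big),\qquad a=a_0+\dots+a_n .$$

**Step 3: the positive part.** Let $\mu^j=\langle j|\mu|j\rangle$ and $\nu^j=\langle j|\nu|j\rangle$, which are operators on $B$. For a continuous, piecewise $C^1$ function $g$, define
$$\widehat g=g(0)+\int_0^\infty g'(t)\{\mu_B>t\rho_B\}\,dt .$$
By (2.2), $\operatorname{tr}\mu_B\widehat g=\tau\,\mathbb Eg(s)$. If $g$ increases, or first increases and then decreases, then $\widehat g\le\sup g$.

Let
$$\chi(v)=1+\int_0^1\log(1+rv)\,dr=\log v+\psi(1/v),\qquad\chi_j(s)=\chi\Big(\frac{Ks}{2f(j)}\Big).$$
Both $\chi(v)$ and $v\chi'(v)$ increase. From $\mu\le K\,u\otimes\mu_B$ and (2.4),
$$D(2\sigma+\mu\|2\sigma)=\tau+\int_0^1\operatorname{tr}\mu\big[\log(2\sigma+r\mu)-\log(2\sigma)\big]\,dr\le\sum_j\operatorname{tr}\mu^j\widehat{\chi_j}.$$

Put
$$l=l_1\cdots l_n,\qquad\gamma=\Big(\frac2{K\tau}\Big)^{1/2},\qquad G(s)=\chi\Big(\frac{K\max(s,\gamma\tau)}{2l}\Big).$$
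If $f\le l$, then $\chi_j-G$ increases to $\log(l/f)$. If $f>l$, it increases up to $s=\gamma\tau$ and decreases afterwards. In either case,
$$\widehat{\chi_j}\le\widehat G+\log(l/f)+1_{f>l}\,\psi(\gamma f).$$

We claim that, when $\gamma$ is small in terms of $\delta$ and $n$,
$$1_{f>l}\,\psi(\gamma f)\le\sum_{i=1}^na_i,\qquad G(s)\le\log\frac{Ks}{2l}+\psi(C/K)+a_0 .\tag{4.6}$$
For the first inequality, suppose $f>l$. The set $\mathcal S$ of indices $i\ge1$ with $f_i>l_i$ is then nonempty, and
$$f\le4^n\prod_{i\in\mathcal S}f_i,\qquad e^{a_1+\dots+a_n}\ge1+\delta+\delta^n\prod_{i\in\mathcal S}f_i .$$
It remains to note that $e^{\psi(z)}\le1+\delta+C_\delta z$, because $\psi(0)=0$ and $e^{\psi(z)}\le e(1+z)$. The second inequality follows from (4.5) and
$$G(s)-\log\frac{Ks}{2l}=\log_+(\gamma f_0)+\psi\big(\gamma l\min(\gamma f_0,1)\big).$$
The right side is at most $\psi(C/K)$ if $f_0\le l_0$, and at most $a_0$ otherwise.

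A sum of functions of single coordinates $j_i$ has the same total against $\operatorname{tr}\mu^j$ as against $\operatorname{tr}\nu^j$. We conclude that
$$\begin{aligned}D(2\sigma+\mu\|2\sigma)+\tau\log2\le{}&\tau\log K+\tau\psi(C/K)+\tau\,\mathbb E(\log s+a_0)\\&+\sum_j\operatorname{tr}\nu^j\sum_{i=1}^n(a_i-\log f_i).\end{aligned}\tag{4.7}$$

**Step 4: the negative part.** We construct $w=w(j,s)\ge0$ such that
$$\mathbb E[w\mid s]=1,\qquad\tau d^{-n}\,\mathbb E[w\mid j]=\operatorname{tr}\nu^j,\qquad\int\varphi\,dm\ge\tau\,\mathbb E\big[y\,\varphi(w/y)\big].\tag{4.8}$$

Let $Z_j$ be a nonincreasing function on $[0,1]$ with distribution $m_{\nu^j/\pi_j,\rho_B}$. Using block diagonal projections, we have
$$\operatorname{tr}(\nu-t\sigma)_+\ge\sum_j\pi_j\int_0^1(Z_j-t)_+,$$
with equality for $t\le0$. Since $\varphi$ is convex,
$$\int\varphi\,dm\ge\sum_j\pi_j\int_0^1\varphi(Z_j).\tag{4.9}$$

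Let $T$ be a projection on $B$, and put $x=\operatorname{tr}\rho_BT$ and $t_j=Z_j(x)$. Then
$$\operatorname{tr}\nu^jT\le\operatorname{tr}(\nu^j-t_j\pi_j\rho_B)_++t_j\pi_jx=\pi_j\int_0^xZ_j .$$
Sum over $j$, and write $Z=\sum_j\pi_jZ_j$. This shows that $\operatorname{tr}(\nu_B-t\rho_B)_+\le\int_0^1(Z-t)_+$ for all $t$. Since $\nu_B=\mu_B$ and $\int_0^1Z=\tau$, the measure $m_B$ precedes the distribution of $Z$ in convex order.

By Strassen's theorem [Str65], two distributions in convex order admit a martingale coupling. So, on an extension of $[0,1]$, there is a variable $s'$ with law $m_B$ such that the conditional mean of $Z$ given $s'$ is $s'$. Let $z_j(s)$ be the conditional mean of $Z_j$ given $s'=s$. Then $\sum_j\pi_jz_j(s)=s$, and in particular all $z_j$ vanish at $s=0$. Now $w=y\,z_j(s)$ satisfies the two identities in (4.8). The inequality in (4.8) follows from (4.9) and Jensen's inequality.

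Put $\ell(w)=w\log w-w+1\ge0$. Combining (4.3), (4.7) and (4.8) gives
$$\frac I\tau\le\log K+\psi(C/K)+\mathbb E\Psi,\qquad\Psi=w\big(a-\Gamma(w/y)\big)-\ell(w),\tag{4.10}$$
where $\Psi=-1$ if $w=0$.

**Step 5: the scalar estimate.** Let $\mathcal H=\{0\le i\le n:f_i>l_i\}$. Expanding the product defining $e^a$, we get
$$e^a-1\le C\delta\,1_{\mathcal H\ne\emptyset}\sum_{\mathcal U\subseteq\{0,\dots,n\}}\ \prod_{i\in\mathcal U}f_i .$$
If $f_i\ge l_i/2$ for all $i\notin\mathcal U$, then (4.5) gives $\prod_{i\in\mathcal U}f_i\le Cy\le C(2+y1_{\mathcal B})$. Therefore
$$e^a\le1+C\delta(W+y1_{\mathcal B}),\qquad W=1_{\mathcal H\ne\emptyset}+\sum_{\mathcal U}\sum_{i'\notin\mathcal U}1_{f_{i'}<l_{i'}/2}\prod_{i\in\mathcal U}f_i .\tag{4.11}$$
Independence and (4.5) imply $\mathbb EW\le Cp$.

We claim that, for small $\delta$,
$$\Psi\le C\delta W-c\,1_{\mathcal B}.\tag{4.12}$$
Outside $\mathcal B$ this follows from (4.11) and Young's inequality $wa-\ell(w)\le e^a-1$. On $\mathcal B$ we may assume $w>0$, and there are three cases. Put $y_*=2e^2/\eta$.

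**Case I.** Suppose $y\ge y_*$. By (4.4), $we^{\Gamma(w/y)}\ge\max(w,\eta y)$. For small $\delta$, (4.11) then gives
$$\Psi\le w\log\big(e^{-2}+C\delta W/w\big)+w-1\le C\delta W-1 .$$

**Case II.** Suppose $y<y_*$ and $w\in[1/b,b]$. Then $w/y\notin[b^{-2},b^2]$, so (4.4) gives
$$\Psi\le e^a-1-c\le C\delta(W+1)-c .$$

**Case III.** Suppose $y<y_*$ and $w\notin[1/b,b]$, so that $\ell(w)\ge c$. If $a\le1$, then
$$\Psi\le\tfrac12(e^{2a}-1)-\tfrac12\ell(w)\le2(e^a-1)-c/2 .$$
If $a>1$, then $\Psi\le e^a-1\le2(e^a-1)-1$. In both situations $\Psi\le C\delta(W+1)-c$.

This proves (4.12). Now fix $\delta$ so small that $\mathbb E\Psi\le-cp$, and take $K\tau$ large enough for (4.6). By (4.10) and $p\ge K^{-1/2}$,
$$\frac I\tau-\log K\le\psi(C/K)-cK^{-1/2}.$$
Since $\psi(C/K)=O(K^{-1}\log K)$, the right side is negative for large $K$. This contradicts $I>\tau\log K$, and completes the proofs of Proposition 4.1 and Theorem 1.2. ∎

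## 5. Proof of Theorem 1.3 and Corollary 1.4

*Proof of Theorem 1.3.* By continuity we may assume $\rho>0$. Consider the product operator
$$\Lambda=\bigotimes_{i=1}^n\Big(\rho_i+\frac\lambda d\Big)\otimes\Big(\rho_B+\frac\lambda\tau\mu_B\Big).$$
Expanding the product and using (2.1), we get $\Lambda\ge\sigma+K\,u\otimes\mu_B\ge\omega$. As $\log\Lambda$ is a sum of operators on single systems, $\operatorname{tr}\mu\log\Lambda=\operatorname{tr}\nu\log\Lambda$. Since also $\rho+r\nu\ge r\omega$ for $0\le r\le1$,
$$I=\int_0^1\big[\operatorname{tr}\mu\log(\sigma+r\mu)-\operatorname{tr}\nu\log(\rho+r\nu)\big]\,dr\le\tau+\operatorname{tr}\nu(\log\Lambda-\log\omega).$$

Put $Y=\Lambda-\omega$ and $g(t)=\operatorname{tr}\nu\{Y>t\omega\}$. Then $0\le g\le\tau$. From $\nu\le\omega$ and (2.2), $\int_0^\infty g\le\operatorname{tr}Y$. Since $1/(1+t)$ decreases, (2.4) gives
$$\operatorname{tr}\nu(\log\Lambda-\log\omega)=\int_0^\infty\frac{g(t)}{1+t}\,dt\le\tau\log\Big(1+\frac{\operatorname{tr}Y}\tau\Big).$$
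Finally, $\operatorname{tr}Y=(1+\lambda)^{n+1}-1-\tau$. ∎

*Proof of Corollary 1.4.* We have $(1+\lambda)^{n+1}-1\le2^{n+1}\max(\lambda,\lambda^{n+1})$. So Theorem 1.3 implies
$$I\le\tau\log K+\frac n{n+1}\,\tau\log_+\frac1{K\tau}+(n+2)\tau .\tag{5.1}$$
The right side increases with $\tau$, which gives the upper bound in (1).

Erasure states show that $\Phi(x)\ge\kappa(K)x\ge x\log K$. For a second lower bound, choose a basis vector $|0\rangle$ in each of the $n+1$ systems. Let $\theta$ be a state of maximal mutual information supported on the product of their orthogonal complements. Its mutual information is $\log K_1$, where $K_1\ge4^{-n}K$ is defined like $K$ with $d-1$ in place of $d$. Set
$$\rho=(1-q)|0\cdots0\rangle\langle0\cdots0|+q\theta,\qquad q=\frac x{n+1}.$$
Both $\rho$ and $\sigma$ dominate $(1-q)^{n+1}|0\cdots0\rangle\langle0\cdots0|$, so $\tau\le x$. Moreover,
$$I=nh(q)+q\log K_1\ge x\log K+\frac n{n+1}\,x\log\frac1{4Kx}.$$
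The two lower bounds complete the proof of (1). The second also gives (3), because $\kappa(K)-\log K\le\log2$.

For (2), assume $C_n\ge1$ and take $C_n'=(2n+5)C_n$. States with $C_n/K\le\tau\le x$ are covered by Theorem 1.2. For states with $\tau<C_n/K$, (5.1) gives
$$I\le\frac{C_n}K(\log K+n+2)\le x\log K .$$
Thus $\Phi(x)\le\kappa(K)x$, and erasure states attain this value. ∎

**Remark 5.1.** Our argument does not give the exact value of $\Phi(x)$ for $x<C_n'/K$, nor the best constant $C_n$. It also does not prove (1.2) in setting (C) with $n=1$, where $K=d$ and the error $\psi(C/K)$ in (4.10) exceeds $1/d$. Theorem 1.3 and parts (1) and (3) of Corollary 1.4 do cover that setting.
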